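# Restricted Eigenvalues Design by Design: A Leverage Law under Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian measurements, Gaussian width determines the sample size needed for a restricted eigenvalue (RE) bound. Recent counterexamples show that this fails under heavy tails, even for isotropic designs. We identify the quantity that takes its place, for each individual design and each symmetric convex set $K$. Let $h(z)\in[0,1]$ be the leverage of a row $z$ when least squares over $K$ is fitted to random signs. If the design is isotropic with bounded marginal moments of some order $q>2$, the empirical RE matches, from above and below, the RE of the deterministic matrix $\mathbb E[(1-h(Z))ZZ^\top]$. The match holds to any additive accuracy, after changing the sample size and the scale of $K$ by dimension-free constant factors. For threshold occupancy the same law needs only isotropy.

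We deduce a converse to Mendelson's small-ball method. Whenever RE holds with $n$ rows on a constant dilate of $K$, the method proves it on $K$ with $O(n\log n)$ rows, once it is restricted to a fixed part of the population. Both the restriction and the logarithm are necessary. Under convex concentration both disappear.

## 1 Introduction

A norm-regularized estimator is stable when the measurements shrink no direction on which the regularizer is small. For the Lasso these are the approximately sparse directions. In general they form a set $A(K)=K\cap\mathbb S^{p-1}$, where $K$ is a ball of the regularizer. If $X$ has i.i.d. rows $Z_1,\dots,Z_n$ with law $P$, the restricted eigenvalue is
$$\Lambda_n(K)=\inf_{u\in A(K)}\frac1n\sum_{i=1}^n\langle Z_i,u\rangle^2 .$$

The Gaussian theory has two halves. A number of rows of the order of the squared Gaussian width suffices (Gordon, 1988), and on convex cones it is also necessary (Amelunxen et al., 2014). For heavy-tailed rows, the small-ball method supplies the first half (Koltchinskii and Mendelson, 2015; Mendelson, 2015; Tropp, 2015). It gives a sufficient condition, with no matching lower bound for a given design.

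Banerjee et al. (2015) asked whether Gaussian width remains sufficient under a small-ball condition. Fu et al. (2026) and Zhao (2026) showed that it does not. Fu et al. also construct two isotropic designs with common small-ball constants which, on one cone, need $O(1)$ and $\Omega(\sqrt{p/\log p})$ rows. So the geometry, the covariance and the small-ball constants together do not determine the sample size. What does?

**Our answer.** Fit independent signs $\varepsilon_1,\dots,\varepsilon_n$ by least squares over $K$. The fitted vector $\hat y$ is the Euclidean projection of $\varepsilon$ onto $XK$. Define
$$h_{n,K}(z)=\mathbb E[\varepsilon_1\hat y_1\mid Z_1=z],\qquad 
\Phi_n(K)=\inf_{u\in A(K)}\mathbb E\big[(1-h_{n,K}(Z))\langle Z,u\rangle^2\big]. \tag{1}$$
We call $h_{n,K}$ the *leverage*. For unconstrained regression it would be the conditional mean of a diagonal entry of the hat matrix. We prove that for every $\eta>0$,
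$$\mathbb E\Lambda_{Ln}(K)\ge\Phi_n(LK)-\eta,\qquad \Phi_{Ln}(K)\ge\mathbb E\Lambda_n(LK)-\eta ,$$
where $L$ depends only on $\eta$ and a marginal moment bound.

**Rows that can be fitted contribute nothing.** Suppose a very short vector from a dilate of $K$ can reproduce arbitrary values on certain rows. Adding it to a direction $u$ cancels the measurements of $u$ on those rows while barely moving $u$. The leverage law says that this is the only way in which energy is lost.

**Main contributions.**

- *A two-sided law for each design.* Theorem 1 proves the displayed inequalities, with exponentially high probability in the lower bound. It also covers threshold occupancy, with no moments beyond the second.
- *A converse to the small-ball method.* Up to constant dilation, every constant-order RE bound has a small-ball proof on a deterministic subpopulation, at a logarithmic cost in sample size (Theorem 4 and Corollary 5).
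- *The exact price of that method.* The logarithm is sharp, and without a subpopulation the loss is unbounded (Theorem 6).
- *Optimality under concentration.* For designs with convex concentration, the ordinary mean empirical width gives the sample size up to constants (Theorem 7).

**Relation to the counterexamples.** Fu et al. identify threshold occupancy as the obstruction in the worst case over designs, and observe that it need not be necessary for a fixed law. Our results fix the law. Under a moment bound and up to dilation of $K$, they show that occupancy is necessary for each law separately.

**Scope.** We treat restricted eigenvalues of constant order, and do not characterize exact kernel avoidance or locate a sharp phase transition. The appendices contain all proofs.

## 2 Problem setup and proof ideas

Throughout, $\mathbb EZZ^\top\preceq I_p$. This includes isotropic designs, and centering is not required. Where stated, we also assume
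$$\sup_{\|u\|_2=1}\mathbb E|\langle Z,u\rangle|^q\le\kappa\qquad\text{for some }q>2,\ \kappa\ge1. \tag{M}$$
A *body* is a compact convex set $K=-K$, and $B$ is the Euclidean unit ball. Whenever $A(K)$ appears, it is assumed nonempty.

We identify $v\in\mathbb R^p$ with the function $v(z)=\langle z,v\rangle$, and write $Pf$ and $P_nf$ for population and sample means. A convex projection is monotone and 1-Lipschitz. Flipping $\varepsilon_1$ therefore shows that $0\le h_{n,K}\le1$.

A *score* is a 1-Lipschitz function $\varphi:\mathbb R\to[0,1]$ with $\varphi(0)=0$. Put
$$\Lambda_n^\varphi(K)=\inf_{u\in A(K)}P_n\varphi(u),\qquad \Phi_n^\varphi(K)=\inf_{u\in A(K)}P[(1-h_{n,K})\varphi(u)].$$
Taking $\varphi(x)=x^2$ in these formulas recovers $\Lambda_n$ and $\Phi_n$. Scores encode threshold occupancy: for $0<s\le\min\{\alpha,1\}$, the score $\min\{(|x|-\alpha+s)_+,s\}$ lies between $s\mathbf 1\{|x|\ge\alpha\}$ and $s\mathbf 1\{|x|\ge\alpha-s\}$.

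Let $\psi(x)=\max\{-1,\min\{x,1\}\}$. For an index set $U$ and a Borel set $D$ of rows, we use three widths:
$$\begin{aligned}
W_N(U;D)&=\mathbb E\sup_{v\in U}P_N(\varepsilon\mathbf 1_Dv),\\
W^{\rm clip}_N(U;D)&=\mathbb E\sup_{v\in U}P_N(\varepsilon\mathbf 1_D\psi(v)),\\
W^{\rm loc}_N(U;D)&=\mathbb E\sup\{P_N(\varepsilon\mathbf 1_Dv):v\in U,\ P_N(\mathbf 1_Dv^2)\le1\}.
\end{aligned}$$
The first is the mean empirical width of $Z\mathbf 1_D(Z)$, divided by $\sqrt N$.

**From residuals to row weights.** A least-squares residual is a dual certificate, but each of its coordinates depends on the whole sample. We average the certificates of all $n$-row subsamples of an $N$-row sample. The average is still a certificate. Up to mean-square error $n/N$, its $i$th coordinate depends only on the $i$th labelled row.

**From local width to uniform convergence.** A certificate controls only vectors of bounded empirical norm, while heavy tails allow enormous ones. A Borsuk–Ulam argument shows that, by convexity, a small local width forces a small clipped width.

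**Why high leverage erases a row.** If some labels cannot be fitted, their averaged residual is supported essentially on a set of small local width. Such a set carries little leverage. Hence labels supported on high-leverage rows can be fitted.

**Where the logarithm enters.** To control the unclipped width, the averaged certificate must be accurate at all rows at once. This takes $N\asymp n\log n$.

## 3 Leverage determines the restricted eigenvalue

**Theorem 1 (Leverage law).** *For $0<\eta<1$ there are $L_0$ and $c>0$, with $L_0,1/c\le(2/\eta)^C$, such that the following holds. For every design, body $K$, score $\varphi$, and integers $n\ge1$, $L\ge L_0$, $N\ge Ln$:*

*(i) with probability at least $1-e^{-cN}$, $\ \Lambda_N^\varphi(K)\ge\Phi_n^\varphi(LK)-\eta$;*

*(ii) $\mathbb E\Lambda_n^\varphi(LK)\le\Phi_N^\varphi(K)+\eta$.*

*Under (M), both statements also hold for $\varphi(x)=x^2$, with $L_0,1/c\le(2\kappa/\eta)^{C(q)}$.*

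The two parts come from two statements about the population. On rows whose leverage is bounded away from one, bounded scores converge uniformly.

**Proposition 2 (Low leverage).** *Let $0<\gamma<1$, $1\le H\le L$ and $D=\{h_{n,LK}\le1-\gamma\}$. For all $N\ge H^2n$,*
$$W_N^{\rm clip}(K\cap B;D)\le C(\gamma H)^{-1/8}.$$

On rows whose leverage is bounded away from zero, short vectors fit any bounded function, without disturbing the other rows.

**Proposition 3 (High leverage).** *For $0<\theta,\gamma<1$ there are $H,L_0\le(2/(\theta\gamma))^C$ with the following property. Suppose $L\ge L_0$, $N\ge Ln$ and*
$$\mathbb E\min\{\Lambda_n(LK),1\}\ge\theta. \tag{2}$$
*Then every Borel $y:\mathbb R^p\to[-1,1]$ that vanishes on $\{h_{N,K}<\gamma\}$ satisfies*
$$\mathbb E\min_{t\in HK\cap\gamma B}P_n(y-t)^2\le2\gamma .$$

For part (ii) of the theorem, we take $y$ proportional to $-u$ on the high-leverage rows. Appendices B and C give the details.

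Dilation cannot be omitted. For Rademacher rows and $K=B_1^p$, we have $\Lambda_n(K)=1$. Yet for fixed $N$ and $p\to\infty$, the set $XK$ is the whole cube with probability tending to one, so $\Phi_N(K)\to0$.

The quadratic statement also needs more than isotropy. For $Z$ uniform on $\{\pm\sqrt p\,e_j\}$ and $K=B$, the leverage $h_{n,LK}$ is constant on the support and at most $\sqrt{p/n}$. A positive RE nevertheless takes order $p\log p$ rows.

## 4 The small-ball method is complete up to one logarithm

Put $Q_\alpha(A;D)=\inf_{u\in A}P(D\cap\{|u|\ge\alpha\})$. Apply the small-ball inequality (Tropp, 2015, Proposition 5.1) to the rows $Z_i\mathbf 1_D(Z_i)$. With probability at least $1-e^{-s^2/2}$,
$$\sqrt{\Lambda_N(K)}\ge\frac\alpha2Q_\alpha(A(K);D)-2W_N(A(K);D)-\frac{\alpha s}{2\sqrt N}. \tag{3}$$
The next theorem shows that a good choice of $D$ always exists.

**Theorem 4 (Converse to the small-ball method).** *For $0<\eta<1$ there is $L\le(2/\eta)^C$ such that, for every design, body $K$ and $n\ge1$, some Borel set $D$ satisfies*
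$$\inf_{u\in A(K)}P[\mathbf 1_D\varphi(u)]\ge\mathbb E\Lambda_n^\varphi(LK)-\eta\quad\text{for every score }\varphi,$$
$$W_N(K\cap B;D)\le\eta\quad\text{for all }N\ge Ln\log(2n).$$
*Under (M), one may include $\varphi(x)=x^2$, with $L\le(2\kappa/\eta)^{C(q)}$.*

**Corollary 5.** *Assume (M) and let $0<\lambda<1$. There are $\alpha,\beta,c,L>0$, depending only on $(\lambda,q,\kappa)$, such that $\mathbb P\{\Lambda_n(LK)\ge\lambda\}\ge1/2$ implies both of the following.*

*(a) For $N\ge Ln$, with probability at least $1-e^{-cN}$, every $u\in A(K)$ has $|\langle Z_i,u\rangle|\ge\alpha/2$ for at least $\beta N/2$ rows.*

*(b) Some $D$ has $Q_\alpha(A(K);D)\ge\beta$ and $W_N(A(K);D)\le\alpha\beta/8$ for all $N\ge Ln\log(2n)$.*

In case (b), inequality (3) returns an RE bound of constant order. Appendix D proves both results.

### 4.1 Both losses are necessary

Since $\alpha Q_\alpha\le1$, inequality (3) is vacuous when $W_N\ge1$.

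**Theorem 6 (Sharpness).** *Fix $L\ge1$ and $0<\beta<1$. Each of the following occurs for some body $K$ and some centered isotropic design satisfying (M) with $q=4$ and $\kappa=30$.*

*(a) For any sufficiently large prescribed $n$: $\mathbb P\{\Lambda_n(LK)\ge1/9\}\ge1-2^{-n}$, but $W_N(A(K);D)\ge1$ whenever $P(D)\ge\beta$ and $N\le c(L,\beta)\,n\log n$.*

*(b) For any prescribed $m$: $\mathbb P\{\Lambda_n(LK)\ge1/3\}\ge1/2$ for every $n$, but $W_N(A(K);\mathbb R^p)\ge1$ for all $N\le m$.*

In (a), the rows fall into $n$ equally likely blocks, and the width is driven by the most heavily sampled block. No deterministic choice of $D$ can anticipate that block. See Appendix E.

### 4.2 Concentration removes both losses

**Theorem 7 (Optimality of mean empirical width).** *Let $\sigma\ge1$, and suppose $\mathbb E\exp(|f(Z)-\mathbb Ef(Z)|/\sigma)\le2$ for every convex 1-Lipschitz $f$. For $0<\eta<1$ there is $L\le(2\sigma/\eta)^C$ such that*
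$$\mathbb E\Lambda_n(LK)\ge\eta\quad\Longrightarrow\quad W_N(K\cap B;\mathbb R^p)\le\eta\ \text{ for all }N\ge Ln.$$

The hypothesis holds for independent bounded coordinates and under a Poincaré inequality (Ledoux, 2001). It therefore covers Rademacher and exponential entries. For isotropic designs of this kind, (3) gives the reverse implication up to constants. The proof is in Appendix F.

## 5 Consequences and scope

The mean leverage $\bar h=Ph_{n,K}=n^{-1}\mathbb E\langle\varepsilon,\hat y\rangle$ can be estimated by repeatedly solving a convex program. For an isotropic design with (M), Hölder's inequality gives
$$1-\kappa^{2/q}\bar h^{1-2/q}\le\Phi_n(K)\le\kappa^{2/q}(1-\bar h)^{1-2/q}.$$
This single number decides the two extreme regimes. For Gaussian rows, $\bar h\le w(K)/\sqrt n$, where $w$ is Gaussian width, so Theorem 1 recovers the order of Gordon's bound.

The law also applies to the usual restricted cones. For seminorms $f,g$, let $A_\rho=\{v\in\mathbb S^{p-1}:f(v)\le\rho g(v)\}$. Assume $b=\max_{A_1}g>0$, and put $K=\{v\in B:f(v)\le b\}$.

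**Corollary 8 (Restricted cones).** *Assume (M). Let $\eta,c,L,n,N$ be as in Theorem 1, and set $\rho=1+16L/\eta$. Then*
$$\mathbb P\Big\{\inf_{u\in A_1}P_Nu^2\ge\Phi_n(LK)-\eta\Big\}\ge1-e^{-cN},\qquad \mathbb E\inf_{u\in A_\rho}P_nu^2\le\Phi_N(K)+2\eta .$$

The choice $f(v)=\|v_{S^c}\|_1$, $g(v)=\|v_S\|_1$ gives the cones of Bickel et al. (2009).

Next, suppose a norm has subdifferential $e+V$ at a nonzero point, with $V=-V$. This holds for the $\ell_1$, group and nuclear norms. Take $f$ to be the support function of $V$ and $g=|\langle e,\cdot\rangle|$. Then $A_1$ is, up to sign, the spherical section of the closed descent cone. Other sets are covered only through their symmetric convex hulls.

## 6 Related work

**Sufficient conditions.** Besides the small-ball method and its extensions (Mendelson, 2021), RE bounds under weak moments appear in Oliveira (2016) and Lecué and Mendelson (2017). The latter paper, Fu et al. (2026) and Zhao (2026) also prove failure for constructed designs. Theorem 1(ii) is a failure criterion for every design in our class.

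**Leverage.** The quantity $h$ is a conditional form of the covariance definition of degrees of freedom (Efron, 2004). In linear problems, weights of the form $1-h$ arise in resolvent identities for sample covariance matrices (Silverstein and Bai, 1995). Mourtada (2022) expresses the minimax risk of linear regression through leverage scores. For a general body there is no resolvent, and subsample averaging takes its place.

**Uniform convergence.** Talagrand (1987) characterizes failure of the Glivenko–Cantelli property by a set of positive measure whose finite subsets are shattered. Propositions 2 and 3 are in that spirit, at a finite sample size and for unbounded convex classes. Localized and offset Rademacher averages are taken from Bartlett et al. (2005) and Liang et al. (2015).

**Other ingredients.** Variance reduction by subsample averaging goes back to Hoeffding (1948) and is familiar as subagging (Bühlmann and Yu, 2002). Lower bounds on widths through the Borsuk–Ulam theorem are classical (Pinkus, 1985). The overloaded block in Theorem 6 resembles the high-degree vertices that obstruct concentration of sparse random graphs (Le et al., 2017).

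## 7 Conclusion

Up to constant changes of scale, a heavy-tailed sample has the restricted eigenvalue of its population, with each row discounted by its leverage. The small-ball method, applied to the right subpopulation, detects every constant-order bound within a sharp logarithmic factor. A law for nonsymmetric cones that avoids enlarging the cone remains to be found.

## References

- Amelunxen, Lotz, McCoy, Tropp (2014). Living on the edge. *Inf. Inference* 3.
- Banerjee, Chen, Sivakumar (2015). Open problem: Restricted eigenvalue condition for heavy tailed designs. *COLT*.
- Bartlett, Bousquet, Mendelson (2005). Local Rademacher complexities. *Ann. Statist.* 33.
- Bickel, Ritov, Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37.
- Bühlmann, Yu (2002). Analyzing bagging. *Ann. Statist.* 30.
- Efron (2004). The estimation of prediction error. *JASA* 99.
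- Fu, Xu, Zhang, Tao (2026). Restricted eigenvalues beyond Gaussian width: Threshold occupancy under heavy tails. arXiv:2609.03504.
- Gordon (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *GAFA Seminar*.
- Hoeffding (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.
- Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- Joag-Dev, Proschan (1983). Negative association of random variables, with applications. *Ann. Statist.* 11.
- Koltchinskii, Mendelson (2015). Bounding the smallest singular value of a random matrix without concentration. *IMRN*.
- Le, Levina, Vershynin (2017). Concentration and regularization of random graphs. *Random Structures Algorithms* 51.
- Lecué, Mendelson (2017). Sparse recovery under weak moment assumptions. *JEMS* 19.
- Ledoux (2001). *The Concentration of Measure Phenomenon*. AMS.
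- Liang, Rakhlin, Sridharan (2015). Learning with square loss: Localization through offset Rademacher complexity. *COLT*.
- Mendelson (2015). Learning without concentration. *J. ACM* 62.
- Mendelson (2021). Extending the scope of the small-ball method. *Studia Math.* 256.
- Mendelson, Vershynin (2003). Entropy and the combinatorial dimension. *Invent. Math.* 152.
- Mourtada (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* 50.
- Oliveira (2016). The lower tail of random quadratic forms. *PTRF* 166; arXiv:1312.2903.
- Pinkus (1985). *$n$-Widths in Approximation Theory*. Springer.
- Silverstein, Bai (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* 54.
- Talagrand (1987). The Glivenko–Cantelli problem. *Ann. Probab.* 15.
- Tropp (2015). Convex recovery of a structured signal from independent random linear measurements. In *Sampling Theory, a Renaissance*.
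- Zhao (2026). Small-ball marginals do not control restricted eigenvalues by Euclidean Gaussian width. arXiv:2609.11795.

## Appendix A. Auxiliary facts

Write $\|x\|_T^*=\sup_{t\in T}\langle x,t\rangle$. Each parameter below can be chosen as a fixed power of the earlier ones, which gives the stated polynomial bounds. The width $W_N$ is nonincreasing in $N$, by averaging over subsamples.

### A.1 External tools

**Contraction.** For 1-Lipschitz $\phi_i$ and any offset $b$,
$$\mathbb E\sup_t\Big[b(t)+\sum_i\varepsilon_i\phi_i(x_i(t))\Big]\le\mathbb E\sup_t\Big[b(t)+\sum_i\varepsilon_ix_i(t)\Big].$$
This follows one sign at a time from $\phi(x)-\phi(x')\le|x-x'|$.

**Entropy and shattering.** Let $F\subseteq[-1,1]^N$. A set $I$ of coordinates is *$s$-shattered* if there are levels $\ell_i$ with the following property. For every $I'\subseteq I$, some $f\in F$ has $f_i\ge\ell_i+s$ on $I'$ and $f_i\le\ell_i$ on $I\setminus I'$. Let $\mathrm{vc}(F,s)$ be the largest size of such a set. For $0<t<1$, $F$ is covered by $(2/t)^{C\,\mathrm{vc}(F,ct)}$ Euclidean balls of radius $t\sqrt N$ (Mendelson and Vershynin, 2003, Theorem 1).

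**Gordon's inequality.** For a standard Gaussian $k\times N$ matrix $G$ and $S\subseteq\mathbb S^{N-1}$, we have $\mathbb E\inf_{x\in S}\|Gx\|_2\ge\mathbb E\|g_k\|_2-w(S)$, where $g_k\sim\mathsf N(0,I_k)$.

**Subsample averages.** Let $Y_i=(Z_i,\xi_i)$, $i\le N$, be i.i.d. labelled rows. Let $a$ be a permutation-equivariant Borel rule that assigns a vector in $\mathbb R^n$ to $n$ labelled rows. Write $a^S$ for its value on an $n$-set $S\subseteq[N]$, and $\bar a_i$ for the average of $a_i^S$ over all $S\ni i$. Then
$$\frac1N\sum_i\bar a_iZ_i=\binom Nn^{-1}\sum_S\frac1n\sum_{i\in S}a_i^SZ_i. \tag{A.1}$$
Put $r(Y_1)=\mathbb E[a_1\mid Y_1]$. Given $Y_i$, the variable $\bar a_i$ is a U-statistic of order $n-1$ in $N-1$ variables, with mean $r(Y_i)$. The bounds of Hoeffding (1948, 1963) give
$$\mathbb E(\bar a_i-r(Y_i))^2\le\frac nN\mathbb Ea_1^2,\qquad 
\mathbb P\{|\bar a_i-r(Y_i)|>s\}\le2e^{-\lfloor N/n\rfloor s^2/2}\ \text{ if }|a_1|\le1. \tag{A.2}$$

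### A.2 Four lemmas

**Lemma 9 (Clipping).** *For every body $U$, $\ W_N^{\rm clip}(U;D)\le C\,W_N^{\rm loc}(U;D)^{1/8}$.*

*Proof.* Condition on the rows, and let $V=\{(\mathbf 1_D(Z_i)v(Z_i))_i:v\in U\}$. Set
$$\tau=\frac1N\mathbb E_\varepsilon\sup_{x\in V}\sum_i\varepsilon_i\psi(x_i),\qquad \mu=\frac1N\mathbb E_\varepsilon\sup_{x\in V,\ \|x\|_2\le\sqrt N}\langle\varepsilon,x\rangle .$$
By Jensen's inequality it suffices to prove $\tau\le C\mu^{1/8}$. We may assume $\tau>0$.

If $M$ balls of radius $\tau\sqrt N/2$ cover $\psi(V)$, then $\tau\le\tau/2+\sqrt{2\log M/N}$. By the entropy bound, $\psi(V)$ therefore $s$-shatters a set $I$ of size $d\ge c\tau^3N$, where $s=c\tau$.

For $\omega\in\{\pm1\}^I$, choose $x^\omega\in V$ whose clipped version realizes the pattern $\omega$. Put $y^\omega=(x^\omega-x^{-\omega})/2\in V$. Then $y^{-\omega}=-y^\omega$. Since $\psi$ is monotone and 1-Lipschitz, $\omega_iy_i^\omega\ge s/2$ for $i\in I$. The map
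$$F(b)=\sum_\omega y^\omega\prod_{i\in I}\frac{1+\omega_ib_i}2,\qquad b\in[-1,1]^I,$$
is continuous and odd, and takes values in $V$. It satisfies $|F(b)_i|\ge s/2$ whenever $|b_i|=1$.

Let $k=\lfloor d/2\rfloor$. Evaluating polynomials of degree at most $k$ at $d$ points gives a $(k+1)$-dimensional subspace of $\mathbb R^I$ whose nonzero vectors have at most $k$ zeros. For such a vector $z$, let $z^*>0$ be the $(d-k)$th largest of the $|z_i|$. The map $z\mapsto F(\psi(z/z^*))$ is continuous and odd. Its values have norm at least $\rho=(s/2)\sqrt{d/2}$, and $\rho\le\sqrt N$.

Shrinking radially, we obtain an odd continuous map from $\mathbb S^k$ into $V_0=V\cap\rho\,\mathbb S^{N-1}$. By the Borsuk–Ulam theorem, $V_0$ meets the kernel of every $k\times N$ matrix. Gordon's inequality gives
$$w(V_0)\ge c\rho\sqrt d\ge c\tau^4N .$$
For $k=0$ this holds because $V_0$ contains an antipodal pair.

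Finally, truncate the Gaussian coordinates at a level $R$. Contraction and Cauchy–Schwarz give $w(V_0)\le RN\mu+\sqrt3N/R$. Optimizing in $R$ yields $\tau^4\le C\sqrt\mu$. ∎

**Lemma 10 (Averaged residuals).** *Let $T$ be a body and $|\xi_i|\le1$. Let $a\in\mathbb R^n$ be the residual of the projection of $\xi$ onto $XT$, and put $r(Y_1)=\mathbb E[a_1\mid Y_1]$. Then*
$$\mathbb Er^2\le1,\qquad \mathbb E\min_{t\in T}P_n(\xi-t)^2\le\mathbb E[r\xi],$$
*and for every $N\ge n$,*
$$\mathbb E\sup_{t\in T}P_N\Big(rt-\frac nNt^2\Big)\le\frac12. \tag{A.3}$$

*Proof.* Since $0\in T$, we have $\|a\|_2^2\le n$. Hence $\mathbb Er^2\le\mathbb Ea_1^2\le1$. Optimality of the projection says
$$\|X^\top a\|_T^*=\langle a,\xi-a\rangle .$$
The left side is nonnegative, so $\|a\|_2^2\le\langle a,\xi\rangle$. Taking expectations gives the second claim.

The right side is at most $\|\xi\|_2^2/4\le n/4$. By (A.1), $P_N(\bar at)\le1/4$ for all $t\in T$. With $\delta=n/N$, we also have $(r-\bar a)t-\delta t^2\le(r-\bar a)^2/(4\delta)$. By (A.2), this last expression has mean at most $1/4$. ∎

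**Lemma 11 (From weights to local width).** *Let $U\subseteq B$ be a body, $0<\delta\le H^{-2}$, and $|g|\ge\gamma>0$ on $D$. If $\mathbb E\sup_{t\in HU}P_N(\varepsilon gt-\delta t^2)\le3$, then $W_N^{\rm loc}(U;D)\le5/(\gamma H)$.*

*Proof.* By contraction we may replace $g$ by $\gamma\mathbf 1_D$. Condition on the signs, on $I=\{i:Z_i\in D\}$, and on the rows indexed by $I$. Move the expectation over the other rows inside the supremum.

For $i\notin I$, the conditional mean of $t(Z_i)^2$ is at most $H^2/P(D^c)$. The expected fraction of such indices is $P(D^c)$. Thus
$$\mathbb E\sup_{t\in HU}P_N[\mathbf 1_D(\gamma\varepsilon t-\delta t^2)]\le3+\delta H^2\le4 .$$
Now restrict the supremum to $t=Hv$ with $P_N(\mathbf 1_Dv^2)\le1$. ∎

**Lemma 12 (RE bounds entropy).** *Let $0<\rho,\theta\le1$ and $L\ge2/\rho$. If $\mathbb E\Lambda_n(LK)\ge\theta$, then every $\rho$-separated set $\mathcal N\subseteq K\cap B$ has $|\mathcal N|\le(10/(\rho\sqrt\theta))^n$.*

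*Proof.* Write $\Lambda=\Lambda_n(LK)$, and let $e$ be the average of $P_nv^2$ over $v\in\mathcal N$. Since $\mathbb Ee\le1$, some realization has $\Lambda\ge\theta(1+e)/2$. Fix it.

At least half of the points $Xv/\sqrt n$ lie in the ball of radius $2\sqrt{\Lambda/\theta}$. They are $\rho\sqrt\Lambda$-separated, because normalized differences of points of $\mathcal N$ belong to $A(LK)$. Comparing volumes in $\mathbb R^n$ gives $|\mathcal N|\le2(1+4/(\rho\sqrt\theta))^n$. ∎

## Appendix B. Low leverage and the lower bound

*Proof of Proposition 2.* Apply Lemma 10 with $T=LK$ and independent sign labels. The projection is odd in the label vector, so $r(z,\varepsilon)=\varepsilon(1-h_{n,LK}(z))$. Since $H(K\cap B)\subseteq T$, inequality (A.3) and Lemma 11 give $W_N^{\rm loc}(K\cap B;D)\le5/(\gamma H)$. Now apply Lemma 9. ∎

*Proof of Theorem 1(i).* Take $\gamma=\eta/4$, and let $D$ be as in Proposition 2. Put $M=1+2/\sqrt\eta$ and $\varphi_M(x)=\min\{\varphi(x),(M-|x|)_+\}$. For unit $u$, Chebyshev's inequality gives $P(\varphi-\varphi_M)(u)\le\eta/4$.

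The value $\varphi_M(x)$ is an $M$-Lipschitz function of $\psi(x/M)$. By symmetrization and contraction,
$$\mathbb E\sup_{u\in K\cap B}(P-P_N)[\mathbf 1_D\varphi_M(u)]\le2M\,W_N^{\rm clip}(K\cap B;D).$$
Choose $H$ so that Proposition 2 makes this at most $\eta/4$, and let $L_0\ge H^2$. By bounded differences, the supremum is at most $\eta/2$ with probability at least $1-e^{-\eta^2N/8}$. On that event, every $u\in A(K)\subseteq A(LK)$ satisfies
$$P_N\varphi(u)\ge P[\mathbf 1_D\varphi(u)]-\tfrac34\eta\ge P[(1-h_{n,LK})\varphi(u)]-\eta .$$

For the quadratic statement, choose $R\ge2$ with $\kappa R^{2-q}\le\eta/2$. Apply the result to the score $\min\{x^2/R^2,1\}$ with accuracy $\eta/(2R^2)$, and use $P(u^2-R^2)_+\le\eta/2$. ∎

## Appendix C. High leverage and the upper bound

### C.1 Proof of Proposition 3

Let $H\ge1$, to be chosen below. Put $\rho=\gamma/H$, $U=K\cap\rho B$, $T=HU$ and $\delta=n/N$. We require $L_0\ge\max\{H^2,2/\rho\}$.

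Apply Lemma 10 with labels $\xi_i=y(Z_i)$. Then $r$ is a function of the row alone. Set $D=\{|r|\ge\gamma\}$.

**Small local width near the origin.** Split the sum $P_N(\varepsilon rt-\delta t^2)$ according to the sign of $\varepsilon_i$. Since $T=-T$,
$$\mathbb E\sup_{t\in T}P_N(\varepsilon rt-\delta t^2)\le2\,\mathbb E\sup_{t\in T}P_N[\mathbf 1_{\{\varepsilon=1\}}(rt-\delta t^2)].$$
In (A.3), move the expectation over the rows with $\varepsilon_i=-1$ inside the supremum. We have $P(rt-\delta t^2)\ge-2$ on $T$, and on average half of the rows are moved. The last expectation above is therefore at most $3/2$. Lemma 11 gives $W_N^{\rm loc}(U;D)\le5/(\gamma H)$.

**Extension to $K\cap B$.** By Lemma 12, we can partition $K\cap B$ into at most $(10/(\rho\sqrt\theta))^n$ cells of diameter at most $2\rho$. Given the rows, call $v$ *feasible* if $P_N(\mathbf 1_Dv^2)\le1$. Choose a feasible representative in each cell that contains one.

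If $v$ is feasible and $v'$ represents its cell, then $(v-v')/2$ is feasible and lies in $U$. The sub-Gaussian maximal inequality over the representatives gives
$$W_N^{\rm loc}(K\cap B;D)\le\frac{10}{\gamma H}+\sqrt{\frac{2n}N\log\frac{10}{\rho\sqrt\theta}}. \tag{C.1}$$

**The set $D$ carries little leverage.** Form $m=\lfloor N/n\rfloor$ disjoint blocks of $n$ rows. Then $\Lambda_N(K)$ is at least half the average of $m$ independent copies of $\min\{\Lambda_n(LK),1\}$. By (2) and Hoeffding's inequality, $\Lambda_N(K)\ge\theta/4$ outside an event of probability $e^{-m\theta^2/2}$.

Let $\hat v\in K$ be a least-squares fit to the $N$ signs. Then $P_N\hat v^2\le1$. When $\Lambda_N(K)\ge\theta/4$, this forces $\|\hat v\|_2\le2/\sqrt\theta$, so $\sqrt\theta\,\hat v/2$ is a feasible point of $K\cap B$. In all cases $P_N(\varepsilon\mathbf 1_D\hat v)\le1$. Hence
$$P(h_{N,K}\mathbf 1_D)=\mathbb EP_N(\varepsilon\mathbf 1_D\hat v)\le\frac2{\sqrt\theta}W_N^{\rm loc}(K\cap B;D)+e^{-m\theta^2/2}.$$
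By (C.1), we can choose first $H$ and then $L_0$ so that this is at most $\gamma^3$.

Since $h_{N,K}\ge\gamma$ wherever $y\ne0$, we get $P(D\cap\{y\ne0\})\le\gamma^2$. Lemma 10 now yields
$$\mathbb E\min_{t\in T}P_n(y-t)^2\le P(ry)\le\gamma+(Pr^2)^{1/2}P(D\cap\{y\ne0\})^{1/2}\le2\gamma .\qquad∎$$

### C.2 Proof of Theorem 1(ii)

Fix $M\ge1$ and $\theta,\gamma\in(0,1)$ with $s:=5M\sqrt\gamma\le1$. Suppose first that (2) holds.

Let $u\in A(K)$, $h=h_{N,K}$ and $G=\{h\ge\gamma,\ |u|\le M\}$. Apply Proposition 3 to $y=-u\mathbf 1_G/M$. Let $t$ attain the minimum, and put $v=u+Mt$.

We have $v\in(1+MH)K$ and $\big|\|v\|_2-1\big|\le M\gamma\le1/2$. Thus $\tilde v=v/\|v\|_2$ lies in $A(LK)$ once $L\ge2(1+MH)$. As functions, $v=u\mathbf 1_{G^c}+M(t-y)$. It follows that
$$\mathbb EP_n(\tilde v-u\mathbf 1_{G^c})^2\le8M^2\gamma^2+16M^2\gamma\le s^2. \tag{C.2}$$
Note also that $\mathbf 1_{G^c}\le1-h+\gamma+\mathbf 1\{|u|>M\}$.

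**Scores.** By (C.2),
$$\mathbb E\Lambda_n^\varphi(LK)\le P[(1-h)\varphi(u)]+\gamma+M^{-2}+s .$$
Take $M=\sqrt{2/\eta}$, $\gamma=(\eta/(12M))^2$ and $\theta=\eta^2$, and then take the infimum over $u$.

If (2) fails, use $\Lambda_n^\varphi\le\min\{\Lambda_n,1\}^{1/2}$. This gives $\mathbb E\Lambda_n^\varphi(LK)\le\eta$, which is enough.

**The square.** By (C.2), the triangle inequality in $L_2$, and $Pu^2\le1$,
$$\mathbb E\Lambda_n(LK)\le P(u^2\mathbf 1_{G^c})+3s\le P[(1-h)u^2]+\gamma+\kappa M^{2-q}+3s .$$
Choose $M$ with $\kappa M^{2-q}\le\eta/2$, then $\gamma$ with $\gamma+3s\le\eta/2$. Put $\theta=\eta/(2M^2)$.

If (2) fails, use
$$\Lambda_n(LK)\le M^2\min\{\Lambda_n(LK),1\}+P_n(u^2-M^2)_+ .$$
The right side then has mean at most $\eta$. ∎

## Appendix D. The converse to the small-ball method

**Lemma 13 (Selection).** *Let $0<\eta,\delta<1$. There is an integer $L\le(2/(\eta\delta))^C$ such that, for every $K$ and $n$, some Borel set $D_0$ satisfies $W_N^{\rm clip}(K\cap B;D_0)\le\delta$ for all $N\ge Ln$, and*
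$$\inf_{u\in A(K)}P[\mathbf 1_{D_0}\varphi(u)]\ge\mathbb E\Lambda_n^\varphi(LK)-\eta/2$$
*for every score. Under (M) the square may be included, with $L\le(2\kappa/(\eta\delta))^{C(q)}$.*

*Proof.* Let $L_1$ be an integer given by Theorem 1 at accuracy $\eta/4$. Choose an integer $H$ for which the bound of Proposition 2, with $\gamma=\eta/4$, is at most $\delta$. Put
$$D_0=\{h_{L_1n,HK}\le1-\eta/4\},\qquad L=H^2L_1 .$$
The width bound is Proposition 2. For the other bound, use $\mathbf 1_{D_0}\ge1-h_{L_1n,HK}-\eta/4$ and Theorem 1(ii) for the body $HK$. ∎

**Lemma 14 (Unclipping).** *Let $T\subseteq B$ be a body with $W_n^{\rm clip}(T;D_0)\le\delta$, where $0<\delta\le1/64$. There is a Borel set $D\subseteq D_0$ with $P(D_0\setminus D)\le3\delta$ and*
$$W_N(T;D)\le16\sqrt\delta\qquad\text{for all }N\ge C\delta^{-1}n\log(2n/\delta).$$

*Proof.* We may assume $D_0=\mathbb R^p$: otherwise replace $Z$ by $Z\mathbf 1_{D_0}(Z)$ and intersect the resulting set with $D_0$.

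**A bounded certificate.** Let $a$ be the maximizer of $\langle a,\varepsilon\rangle-\|X^\top a\|_T^*$ over $[-1,1]^n$ with least Euclidean norm. This rule is Borel, permutation-equivariant, and odd in $\varepsilon$. By the minimax theorem, the maximum equals $\min_{t\in T}\sum_i|\varepsilon_i-t(Z_i)|$. Since $|\varepsilon-x|\ge1-\varepsilon\psi(x)$,
$$\mathbb E\Big[\sum_i(1-\varepsilon_ia_i)+\|X^\top a\|_T^*\Big]\le\delta n. \tag{D.1}$$
By oddness, $\mathbb E[a_1\mid Z_1,\varepsilon_1]=\varepsilon_1g(Z_1)$ for a function with $|g|\le1$. By (D.1), $P(1-g)\le\delta$.

For $j\ge2$, the vector $\mathbb E[a_jZ_j\mid Z_1,\varepsilon_1]$ has Euclidean norm at most one. Conditioning $X^\top a$ on $(Z_1,\varepsilon_1)$ therefore gives $\mathbb E[|g(Z)|\,\|Z\|_T^*]\le2n$. Define
$$D=\{z:g(z)\ge1/2,\ \|z\|_T^*\le4n/\delta\}.$$
Markov's inequality gives $P(D^c)\le3\delta$.

**Averaging.** Take $N=mn$ and form $\bar a$. Put
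$$W=W_N(T;D),\qquad \Delta=\max_i|\bar a_i-\varepsilon_ig(Z_i)|,\qquad S=\sup_{t\in T}P_N(\mathbf 1_D|t|).$$
Then $\Delta\le2$ and $S\le4n/\delta$. Symmetrization and contraction give $\mathbb ES\le1+2W$. For $m=\lceil C\delta^{-1}\log(2n/\delta)\rceil$, inequality (A.2) yields
$$\mathbb E[\Delta S]\le\sqrt\delta(1+2W)+\frac{16nN}\delta e^{-m\delta/2}\le\sqrt\delta(2+2W).$$

Consider the identity
$$P_N(\mathbf 1_D\varepsilon gZ)=P_N(\bar aZ)-P_N(\mathbf 1_{D^c}\bar aZ)-P_N(\mathbf 1_D(\bar a-\varepsilon g)Z).$$
Take its conditional expectation given the signs, the set $I=\{i:Z_i\in D\}$, and the rows indexed by $I$. Then take $\mathbb E\|\cdot\|_T^*$. The terms behave as follows.

- The left side is unchanged by conditioning. By contraction it contributes at least $W/2$.
- The first term on the right contributes at most $\delta$, by (A.1) and (D.1).
- For $i\notin I$, the conditional mean of $\bar a_iZ_i$ has Euclidean norm at most $P(D^c)^{-1/2}$. The second term therefore contributes at most $\sqrt{P(D^c)}$.
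- The third term contributes at most $\mathbb E[\Delta S]$.

Thus $W/2\le\delta+\sqrt{3\delta}+\sqrt\delta(2+2W)$. Since $W$ is finite and $\sqrt\delta\le1/8$, we get $W\le16\sqrt\delta$. Monotonicity covers larger $N$. ∎

*Proof of Theorem 4.* Take $\delta\le(\eta/16)^2$. Apply Lemma 13, and then Lemma 14 with $T=K\cap B$ at the sample size that Lemma 13 provides. Passing from $D_0$ to $D$ costs at most $3\delta\le\eta/2$ for a score. For the square it costs at most $\kappa^{2/q}(3\delta)^{1-2/q}$, which is at most $\eta/2$ after decreasing $\delta$. Enlarging $L$ only decreases $\Lambda_n^\varphi(LK)$, so one constant serves for both conclusions. ∎

*Proof of Corollary 5.* The hypothesis gives $\mathbb E\Lambda_n(LK)\ge\lambda/2$. Put
$$\alpha=\sqrt{\lambda/8},\qquad\beta=\big(\lambda/(8\kappa^{2/q})\big)^{q/(q-2)},\qquad\eta=\min\{\lambda/4,\alpha\beta/8\}.$$
If $0\le g\le1$ and $P(gu^2)\ge\lambda/4$ for a unit $u$, then Hölder's inequality gives $P(g\mathbf 1\{|u|\ge\alpha\})\ge\beta$. With $g=\mathbf 1_D$ from Theorem 4, this proves (b).

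For (a), let $L_1$ come from Theorem 1 and take $L\ge L_1^2$. By part (ii) for $L_1K$, the weight $g=1-h_{L_1n,L_1K}$ satisfies $P(gu^2)\ge\lambda/4$ on $A(L_1K)$. Hence the score $\varphi(x)=\min\{(|x|-\alpha/2)_+,\alpha/2\}$ has $\Phi^\varphi_{L_1n}(L_1K)\ge\alpha\beta/2$. Part (i) gives $\Lambda_N^\varphi(K)\ge\alpha\beta/4$ with the stated probability, which implies (a). ∎

## Appendix E. Sharpness

We prove Theorem 6 in dimension $p=d+1$. Let $\omega_0,\omega$ be signs, $\zeta\in\{\pm1\}^d$ a uniform sign vector, and $J$ uniform on $[d]$. Let $b=1$ for (a), and let $b$ be a fair Bernoulli variable for (b). All of these are independent. Put
$$Z=\big(\omega_0,\ \nu(\zeta+b\,\omega d^{1/4}e_J)\big),\qquad \nu=(1+d^{-1/2}\mathbb Eb)^{-1/2}.$$
This design is centered and isotropic. Its unit marginals have fourth moment at most $(3^{1/4}+1)^4<30$.

For a body $V\subset\mathbb R^d$ whose $\ell_1$-radius is bounded independently of $d$, let
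$$K=\{(v_0,\nu^{-1}d^{-1/4}x):|v_0|\le1,\ x\in V\}.$$
We let $d\to\infty$ last. Uniformly over $v\in LK$ and all outcomes,
$$v(Z)=\omega_0v_0+b\,\omega x_J+o(1),$$
and $|v_0|=1-o(1)$ on $A(LK)$. Averaging over the two signs of $v_0$ gives
$$W_N(A(K);D)\ge\mathbb E\sup_{x\in V}P_N(\varepsilon\mathbf 1_Db\,\omega x_J)-o(1). \tag{E.1}$$
For fixed $N$, the indices $J_i$ are distinct with probability $1-o(1)$.

**Part (a).** Take $d$ divisible by $n$, and split $[d]$ into $n$ equal blocks $I_j$. With $\theta=1/(128L)$, let
$$V=\Big\{x:\sum_j\|x_{I_j}\|_\infty\le\theta n,\ \|x\|_1\le n^2\Big\}.$$
For $x\in LV$, at most $n/64$ blocks contain a coordinate of modulus above $1/2$. The probability that some family of at most $n/64$ blocks receives half of $n$ rows is at most $4^n64^{-n/2}=2^{-n}$. Outside this event, $\Lambda_n(LK)\ge\frac12(\frac12-o(1))^2\ge1/9$.

Now let $P(D)\ge\beta$. At least $\beta n/2$ blocks satisfy $\mathbb P\{Z\in D,J\in I_j\}\ge\pi$, where $\pi=\beta/(2n)$. Put $N=\lfloor cn\log n\rfloor$ and $k=\lceil4N/(\theta n)\rceil$. For large $n$, we have $k\le5N/(\theta n)$. Each such block receives at least $k$ rows from $D$ with probability at least
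$$\binom Nk\pi^k(1-\pi)^N\ge(\beta\theta/10)^ke^{-N/n}\ge n^{-1/2},$$
provided $c=c(L,\beta)$ is small.

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). The probability that no block receives $k$ such rows is therefore at most $e^{-\beta\sqrt n/2}$. So, with probability at least $1/2$, some block does and all the $J_i$ are distinct.

On this event set $x_{J_i}=\theta n\varepsilon_i\omega_i$ on those $k$ rows, and $x=0$ elsewhere. Since $\|x\|_1\le5N\le n^2$, we have $x\in V$. The supremum in (E.1) is then at least $k\theta n/N\ge4$. It is always nonnegative, so $W_N\ge2-o(1)$. Monotonicity covers smaller $N$.

**Part (b).** Take $V=4mB_1^d$. Every row with $b=0$ has $|u(Z)|\ge1-o(1)$ for all $u\in A(LK)$. At least half of the rows are of this kind with probability at least $1/2$, which gives the RE bound.

For $N=m$, the supremum in (E.1) equals $4$ whenever the $J_i$ are distinct and some $b_i=1$. Hence $W_m\ge2-o(1)$, and monotonicity again applies. ∎

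## Appendix F. Concentrated designs

We prove Theorem 7. Its hypothesis gives (M) with $q=4$ and $\kappa=C\sigma^4$. Put $\beta=\eta^2/(4\kappa)$ and $s=\beta/256$. Let $R\ge2$, $T=RK\cap B$ and $W=W_N(T;\mathbb R^p)$. We first bound $W$ by a constant independent of $R$, for $L$ large in terms of $R$.

Apply Lemma 13 to $RK$ with $\delta=\beta/32$. It gives a set $D_0$ with $W_N^{\rm clip}(T;D_0)\le\beta/32$ and $P(\mathbf 1_{D_0}u^2)\ge\eta/2$ for some unit $u$. By Cauchy–Schwarz, $P(D_0)\ge\beta$.

Let $a\in[-1,1]^N$ be the certificate in (D.1) for the $N$ rows $Z_i\mathbf 1_{D_0}(Z_i)$. Put $b_i=a_i\mathbf 1_{D_0}(Z_i)$, and let $\Gamma=(s\mathbb Z\cap[-1,1])^N$. For $N\ge128/\beta$, each of the following has probability at least $7/8$:

1. $\sum_i(1-\varepsilon_ia_i)+\|X^\top b\|_T^*\le\beta N/4$.
2. At least $3\beta N/4$ rows lie in $D_0$.
3. $\sup_{t\in T}P_N|t|\le8(1+2W)$.
4. $\|X^\top b'\|_T^*\ge\mathbb E\|X^\top b'\|_T^*-\sigma N\log(48/s)$ for all $b'\in\Gamma$.

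The first three follow from the Markov and Chebyshev inequalities. For the fourth, fix $b'$ and let $F=\|X^\top b'\|_T^*$. Each martingale increment of $F$ is a centered convex 1-Lipschitz function of one row. Hence $\mathbb Ee^{(\mathbb EF-F)/\sigma}\le2^N$, and a union bound over $|\Gamma|\le(3/s)^N$ points applies.

For deterministic $b'\in[-1,1]^N$, symmetrization and $\|\mathbb EZ\|_2\le1$ give
$$2\,\mathbb E\|X^\top b'\|_T^*\ge\mathbb E\Big\|\sum_i|b_i'|\varepsilon_iZ_i\Big\|_T^*-N\ge\|b'\|_1W-N .$$
The last step averages the coefficients over permutations.

Fix a realization on which all four events hold, and choose $b'\in\Gamma$ with $\|b-b'\|_\infty\le s$. The first two events give $\|b\|_1\ge\beta N/2$, so $\|b'\|_1\ge\beta N/4$. Therefore
$$\frac{\beta W}8-\frac12\le\sigma\log\frac{48}s+\frac\beta4+8s(1+2W).$$
This gives $W\le W_*:=16(1+\sigma\log(48/s))/\beta$.

Now take $R=4W_*/\eta$, and let $\mathcal N$ be a maximal $(2/R)$-separated subset of $K\cap B$. Then $K\cap B\subseteq\mathcal N+(2/R)T$. Lemma 12 gives $\log|\mathcal N|\le n\log(5R/\sqrt\eta)$. Unit marginals are subexponential with norm at most $C\sigma$. With $x=N^{-1}\log(2|\mathcal N|)$, Bernstein's inequality yields
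$$W_N(K\cap B;\mathbb R^p)\le\frac{2W_*}R+C\sigma(\sqrt x+x).$$
This is at most $\eta$ once $L$ is a sufficiently large power of $2\sigma/\eta$. ∎

## Appendix G. Restricted cones

We prove Corollary 8. Since $A_1\subseteq A(K)$, the first claim follows from Theorem 1(i).

For the second, choose $u_0\in A_1$ with $g(u_0)=b$, and put $s=\eta/16$. Let $v\in A(LK)$. By the triangle inequality, one of the vectors $v\pm su_0$ has $g\ge sb$. Both have $f\le(L+s)b$. After normalization, that vector lies in $A_\rho$. Hence
$$\Big(\mathbb E\inf_{u\in A_\rho}P_nu^2\Big)^{1/2}\le\frac{(\mathbb E\Lambda_n(LK))^{1/2}+s}{1-s}\le(\mathbb E\Lambda_n(LK))^{1/2}+4s .$$
Since $\mathbb E\Lambda_n(LK)\le1$, squaring adds at most $16s=\eta$. Theorem 1(ii) completes the proof. ∎
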